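# Mode-Preserving Paring of Gaussian KDEs with a Randomly Perturbed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean shift clusters data by the modes of a kernel density estimate (KDE), and it can be accelerated by paring the KDE down to a few centers. Freedman and Kisilev asked whether paring preserves the modes. We study this question for the Gaussian kernel in a fixed dimension $d$, assuming only that the data lie within $R$ bandwidths of some point. Let each entry of the normalized bandwidth matrix be perturbed uniformly at random by at most $\sigma$. We construct a reweighted subset of $O((R^2\log\frac{R}{\sigma\delta})^d)$ data points whose KDE, with probability $1-\delta$, has exactly as many modes and saddles as the full KDE with the same perturbed bandwidth, in nearly the same places. No positive mixture with that bandwidth improves on the order $R^{2d}$ in the worst case. For $R\ge4$, independent sampling needs $\sigma^{-\Theta(R^2)}$ points as $\sigma\to0$. The main tool is a quantitative form of a new Morse theorem: the Gaussian smoothing of every probability measure is a Morse function for almost every bandwidth matrix. We also show that, for fixed $d,R,\sigma,\delta$ and with probability $1-\delta$, $O(\log^d(1/\varepsilon))$ centers reproduce the mean shift segmentation of a ball containing the data, outside a set of volume $\varepsilon$.

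**Key words.** kernel density estimate, mean shift, coreset, Morse function, heat equation, smoothed analysis

**AMS subject classifications.** 62H30, 62G07, 58K05, 68W40

## 1. Introduction

A kernel density estimate has one term for each data point, which makes it expensive to use on large data sets. Freedman and Kisilev [10] proposed *paring*: replace the KDE $f$ by a KDE $\hat f$ with far fewer centers, and run mean shift on $\hat f$. They obtained $\hat f$ by sampling and proved that it is close to $f$ in $L_2$.

Mean shift, however, returns modes and basins of attraction. Freedman and Kisilev asked whether the modes of $f$ and $\hat f$ are close as well [10, section 2.3]. They observed that closeness in a norm does not settle the matter, and they relied on experiments.

The obstacle is degeneracy. If $f$ has an almost flat ridge, a minute error can create or destroy modes along it. One can assume that this does not happen, but the guarantee then depends on a condition number of the very function one wants to avoid computing. This paper shows that an arbitrarily small random change of the bandwidth matrix removes the need for such an assumption. The data are not altered.

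**1.1. Contributions.** All results concern the Gaussian kernel in a fixed dimension.

The first is a nondegeneracy theorem (Theorem 2.2). For every probability measure, the KDE is a Morse function for almost every bandwidth matrix. For data of radius $R$, measured in bandwidths, we give a bound on the degeneracy that is uniform over all data sets.

The second determines, up to logarithmic factors, the size of a paring that preserves all modes under a random bandwidth (Theorems 2.3 and 2.4). With positive weights allowed, the answer is $R^{2d}$, whatever the number $n$ of data points. The size depends only polylogarithmically on the perturbation level $\sigma$. For sampling, the dependence is a power of $1/\sigma$ with exponent of order $R^2$.

The third concerns the segmentation (Theorem 4.1). For fixed radius, perturbation level, and failure probability, we obtain an $n\,\mathrm{polylog}\,n$ algorithm that returns exactly the partition of standard mean shift, when both use the perturbed bandwidth and the same slightly jittered starting points. The constants in this last result are very large.

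**1.2. Relation to prior work.** Coresets for KDEs achieve uniform error $\varepsilon$ with $O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$ points [17]. Uniform error controls persistence diagrams [18], but not the number of modes or their basins. Consistency results for mean shift and modal clustering [3, 5, 6] assume nondegenerate critical points, and their bounds depend on the density. We know of no earlier guarantee for the exact set of modes that is uniform over data sets.

For mixtures with centers in $[-R,R]$, Dytso et al. [9] bounded the number of modes by $O(R^2)$. Kashyap and Krishnapur [13] constructed mixtures with $\Omega(R^{2d})$ modes in dimension $d$ and noted the lack of an upper bound. Corollary 6.1 gives one that matches up to logarithms, on average over the bandwidth. We use their lattice example in our lower bound.

Damon [8] described the singularities of Gaussian blurring for generic signals, whereas our signal is arbitrary. Our model is a form of smoothed analysis [19]. Jiang [12] recently used random weights on the data to obtain sparse maximum likelihood mixtures. Here only the $d(d+1)/2$ bandwidth parameters are random.

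Several techniques are borrowed. The use of the heat equation in a matrix parameter to study singular points goes back to Andreotti and Mayer [2], for theta functions. Combining polynomial approximation with semialgebraic geometry to make Sard's theorem quantitative is due to Yomdin [20]. Moment matching is a standard way of shortening Gaussian mixtures [11], and rank arguments give lower bounds on their length [14]. The new step is an induction showing that a degeneracy which survives changes of bandwidth forces the KDE to be flat along a straight line.

**1.3. Paper outline.** Section 2 formulates the problem and states the results on modes. Section 3 proves the upper bounds. Section 4 treats mean shift, and section 5 proves the lower bounds. Section 6 gives an application to multiscale graphs, and section 7 concludes.

## 2. Mode-preserving paring

In this section we explain why some perturbation is needed, describe the paring, and state its guarantees.

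**2.1. Notation.** The letters $c,C$ denote positive constants that depend only on $d$, unless stated otherwise, and may change from line to line. The closed ball of radius $r$ about the origin is $B_r$. For a probability measure $\mu$ on $\mathbb R^d$ and a positive definite matrix $H$, put
$$f_H(x)=\int\varphi_H(x-y)\,d\mu(y),\qquad \varphi_H(z)=(2\pi)^{-d/2}(\det H)^{-1/2}e^{-z^TH^{-1}z/2}.$$
A data set is a list $x_1,\dots,x_n$, with repetitions allowed, and its KDE is obtained from the empirical measure $\mu$. A *pared KDE* $\hat f_H$ of size $m$ is obtained from a probability measure $\hat\mu$ with $m$ atoms. Unlike [10], we allow unequal weights and keep the same bandwidth.

A mode is a local maximum. A function is *Morse* if its Hessian is invertible at every critical point, and the *index* of such a point is the number of negative eigenvalues of the Hessian. Every critical point of $f_H$ is a weighted mean of the centers, so it lies in their convex hull.

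**2.2. The problem.** We say that $\hat f$ *reproduces the critical points of $f$ to within $r$* if both functions are Morse and there is a bijection between their critical points in $\mathbb R^d$ that preserves the index and moves each point by at most $r$. In particular, no mode is lost and none is created.

For scalar bandwidths, this cannot be achieved with a size independent of $n$, even if the scalar is chosen at random.

**Proposition 2.1.** *Let $d\ge2$ and $m\ge1$. There is a data set in $B_2$ whose KDE, for every $H=h^2I$ with $0<h<\sqrt2$, has more modes than any mixture of $m$ Gaussians.*

*Proof.* Take $n\ge3$ equally spaced points on a circle of radius 2 about the origin. In the plane of the circle, the Hessian at the origin is a positive multiple of $(2-h^2)I$. The global maximum is therefore attained at another point of this plane, and by symmetry at $n$ or more points. These are isolated, since a finite Gaussian mixture has finitely many critical points [16]. The number of modes of a mixture of $m$ Gaussians is bounded in terms of $m$ and $d$ [1, Corollary 6.10], so it suffices to take $n$ large. ∎

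We therefore perturb the whole matrix. Choose coordinates in which the nominal bandwidth is $I$ and the data lie in $B_R$, with $R\ge1$. Let $0<\sigma\le1/(8d)$ and
$$H=I+Z,\qquad Z=Z^T,\qquad Z_{ij}\ (i\le j)\text{ independent and uniform on }[-\sigma,\sigma].\tag{2.1}$$
Then $H$ belongs to $\mathcal H=\{H=H^T:\|H-I\|\le1/8\}$. For a failure probability $\delta\in(0,1)$, write
$$\Lambda=\log\frac{R}{\sigma\delta},$$
and note that $\Lambda>2$. We always compare $f_H$ and $\hat f_H$ at the same $H$.

**2.3. Nondegeneracy and paring.** Call a function $F$ *$\eta$-Morse* on a set if
$$\max\{|\nabla F(x)|,\ |\nabla^2F(x)e|\}\ge\eta$$
for every $x$ in the set and every unit vector $e$.

**Theorem 2.2.** (a) *For every probability measure $\mu$ on $\mathbb R^d$, the function $f_H$ is Morse for Lebesgue-almost every positive definite $H$.*

(b) *There is $C_1=C_1(d)\ge1$ such that, if $\mu$ is supported in $B_R$ and $H$ follows (2.1), then with probability at least $1-\delta$ the function $f_H$ is $\eta$-Morse on $B_{2R}$, where*
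$$\eta=e^{-C_1R^2\Lambda}.\tag{2.2}$$

*Proof.* See section 3. ∎

The usual parametric transversality theorem does not give part (a). For centrally symmetric data, the center is a critical point for every $H$, so varying $H$ does not change the gradient there at all.

Our paring matches moments. Fix a degree $D$ and let $N=\binom{D+d}{d}$. Process the data one point at a time, as follows.

1. Add the next point to the current list, with weight $1/n$.
2. If the list has $N+1$ points, find a linear dependence among their vectors of monomials of degree at most $D$.
3. In that case, shift the weights along the dependence until one of them reaches zero, and delete that point.

This is Carathéodory's construction. In $O(nN^3)$ arithmetic operations it produces a probability measure $\hat\mu$ on at most $N$ data points, with the same moments as $\mu$ up to degree $D$. It does not use $H$.

**Theorem 2.3.** *Let the data lie in $B_R$, let $H$ follow (2.1), and let $\eta$ be as in (2.2).*

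(a) *For a suitable $D\le CR^2\Lambda$, the paring above has size*
$$m\le C(R^2\Lambda)^d.$$
*With probability at least $1-\delta$, the function $\hat f_H$ reproduces the critical points of $f_H$ to within $\eta$, and there are at most $C(R^2\Lambda)^d$ of them.*

(b) *If $\hat\mu$ is instead the empirical measure of $m\ge e^{CR^2\Lambda}$ independent draws from $\mu$, then $\hat f_H$ reproduces the critical points to within $\eta$ with probability at least $1-2\delta$.*

*Proof.* See section 3. ∎

**2.4. Optimality.** The ball $B_R$ contains only about $R^d$ cells of the size of the kernel, so one might hope for a smaller paring. One might also hope that sampling does better than part (b) suggests. Neither is possible.

**Theorem 2.4.** (a) *For $R\ge C$ there is a data set in $B_R$ with the following property for every $H\in\mathcal H$. The KDE $f_H$ has at least $cR^{2d}$ modes, and every positive combination of translates of $\varphi_H$ that has a critical point within $1/R$ of each of them has at least $cR^{2d}$ terms. Its centers may be arbitrary and may depend on $H$.*

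(b) *Let $R\ge4$, and let $\sigma$ be sufficiently small in terms of $d$ and $R$. Suppose that a procedure sees only $H$, drawn from (2.1), and $m$ independent draws from $\mu$ or from $f_H$. If, for every data set in $B_R$, it outputs the number of modes of $f_H$ with probability at least $3/4$, then*
$$m\ge c(d,R)\,\sigma^{\,1-\lfloor R^2/4\rfloor}.$$

*Proof.* See section 5. ∎

Part (b) covers the sampling scheme of [10], however the bandwidth of the pared KDE is chosen from $H$ and the sample.

## 3. Proofs of Theorems 2.2 and 2.3

We use the entries $H_{ij}$, $i\le j$, as coordinates. With $\chi(\xi)=\int e^{-i\xi\cdot y}d\mu(y)$,
$$f_H(x)=(2\pi)^{-d}\int\chi(\xi)\,e^{i\xi\cdot x-\xi^TH\xi/2}\,d\xi.\tag{3.1}$$
Hence $F(x,H)=f_H(x)$ satisfies the heat equations
$$\frac{\partial F}{\partial H_{ii}}=\frac12\partial_i^2F,\qquad\frac{\partial F}{\partial H_{ij}}=\partial_i\partial_jF\quad(i<j).\tag{3.2}$$
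We will also use the elementary bound
$$\int|\xi|^ke^{-|\xi|^2/8}d\xi\le(Ck)^{k/2},\qquad k\ge1.\tag{3.3}$$

For a smooth solution $F$ of (3.2) and $k\ge1$, define functions of $(x,e,H)$, where $e\in\mathbb R^d$, by
$$a_k=(e\cdot\nabla)^kF,\qquad P_k=\nabla(e\cdot\nabla)^{k-1}F.$$
Thus $P_1=\nabla F$ and $P_2=\nabla^2F\,e$.

**Lemma 3.1.** *We have $a_k=e\cdot P_k$, $\nabla_xa_k=P_{k+1}$, $\nabla_ea_k=kP_k$, and*
$$|P_{k+2}|\le2d\,|e|\max_{i\le j}\left|\frac{\partial a_k}{\partial H_{ij}}\right|.$$

*Proof.* The three identities follow from the definitions. For the inequality, note that $P_{k+2}=(\nabla_x^2a_k)e$, that $a_k$ satisfies (3.2), and that the norm of a $d\times d$ matrix is at most $d$ times the largest modulus of an entry. ∎

*Proof of Theorem 2.2(a).* Let $x$ be a degenerate critical point of $f_H$, with unit null vector $e$, so that $P_1=P_2=0$. The function $s\mapsto f_H(x+se)$ is analytic and positive, and it tends to zero at infinity. It is not constant, so some $P_j$ is nonzero. Hence $P_k=P_{k+1}=0\ne P_{k+2}$ for some $k\ge1$.

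By Lemma 3.1, the set $V_k=\{a_k=0,\ P_{k+2}\ne0\}$ is a smooth hypersurface in $(x,e,H)$-space. It contains our point, where its normal is $(0,0,\nabla_Ha_k)$. Thus $H$ is a critical value of the projection of $V_k$ to $H$-space. By Sard's theorem these values form a null set for each $k$. ∎

For part (b) we replace Sard's theorem by a bound on the length of a curve.

**Lemma 3.2.** *Let $S\subset\mathbb R\times[-b,b]^N$ be a compact set defined by $s$ polynomial equations and inequalities of degree at most $D$, where $D\ge2$. Let $T$ be its projection to the first coordinate. There is a map $\gamma:T\to\mathbb R^N$, of class $C^1$ outside a finite set, with $(t,\gamma(t))\in S$ and*
$$\int_T|\gamma'(t)|\,dt\le bD^{C(N,s)}.$$

*Proof.* Let $\gamma(t)$ be the lexicographically smallest point of the fiber over $t$. This map is semialgebraic. After removing finitely many points, $T$ therefore splits into finitely many intervals on which each $\gamma_j$ is $C^1$ and either constant or strictly monotone.

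For each $y$, the set $\{t:\gamma_j(t)=y\}$ is defined by a first-order formula whose length is bounded in terms of $N$ and $s$, with polynomials of degree at most $D$. By effective quantifier elimination [4, Chapter 14], such a set is a Boolean combination of sign conditions on at most $D^{C(N,s)}$ polynomials in $t$ of degree at most $D^{C(N,s)}$. If it is finite, which holds for all but finitely many $y$, it has at most $D^{2C(N,s)}$ points. Now use
$$\int_T|\gamma_j'|\,dt=\int_{-b}^b\#\gamma_j^{-1}(y)\,dy,$$
sum over $j$, and enlarge the constant. ∎

The next lemma is the central step. For most $H$, a nearly degenerate direction is also a direction in which many higher derivatives are small.

**Lemma 3.3.** *Let $F$ be a polynomial in $(x,H)$ of degree at most $D\ge2$ satisfying (3.2). Let $K\ge3$, $\lambda\ge1$, and $\eta_0>0$, and let $H$ follow (2.1). Outside an event of probability at most*
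$$\frac{CK^2RD^C}{\lambda\sigma},$$
*every $x\in B_{2R}$ and unit vector $e$ with $|P_1|,|P_2|\le\eta_0$ satisfy $|P_j|\le\lambda^K\eta_0$ for all $j\le K$.*

*Proof.* Suppose that the conclusion fails at $(x,e,H)$. Let $k+2\le K$ be the first index $j\ge3$ with $|P_j|>\lambda^{j-2}\eta_0$, and put $\theta=\lambda^{k-1}\eta_0$. By Lemma 3.1 there is an entry $(i,j)$ such that
$$|P_k|\le\theta,\qquad|P_{k+1}|\le\theta,\qquad\left|\frac{\partial a_k}{\partial H_{ij}}\right|\ge\frac{\lambda\theta}{2d}.\tag{3.4}$$

Fix $k,i,j$ and all entries of $Z$ other than $t=Z_{ij}$. Let $S$ be the set of $(t,x,e,v)$ satisfying (3.4) and
$$|t|\le\sigma,\qquad|x|\le2R,\qquad|e|=1,\qquad a_k=\theta v.$$
These are seven polynomial conditions of degree at most $2D$. They imply $|v|\le1$, because $|a_k|\le|P_k|$. Let $(x(t),e(t),v(t))$, $t\in T$, be the map given by Lemma 3.2. Differentiating $a_k=\theta v$ along it gives
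$$\theta v'=\partial_ta_k+P_{k+1}\cdot x'+kP_k\cdot e'.$$
By (3.4),
$$\frac{\lambda}{2d}\le|v'|+|x'|+k|e'|.$$
Integrating over $T$ shows that $T$ has length at most $CKRD^C/\lambda$. Divide by $2\sigma$, integrate over the other entries, and sum over $k,i,j$. ∎

From now on, $K=\lceil230R^2\rceil$.

**Lemma 3.4.** *For every $D$ there is a polynomial $p(x,H)$ of degree at most $D$ that satisfies (3.2) and*
$$|(e\cdot\nabla)^k(f_H-p)(x)|\le2^{-D}(CK)^{K/2}e^{32R^2}$$
*for all $x\in B_{2R}$, $H\in\mathcal H$, $|e|=1$, and $1\le k\le K$.*

*Proof.* Write $H=I+Z$ and, for complex $\tau$, define
$$F_\tau(x,H)=(2\pi)^{-d}\int\chi(\xi)\exp\!\Big(i\tau\xi\cdot x-\tfrac12\tau^2\xi^TZ\xi-\tfrac12|\xi|^2\Big)d\xi.$$
This is holomorphic in a neighborhood of $|\tau|\le2$, and $F_1=f_H$. Each $F_\tau$ satisfies (3.2). The coefficient of $\tau^j$ therefore satisfies (3.2) as well, and it is a polynomial of degree at most $j$ in $(x,Z)$. Let $p$ be the sum of the coefficients with $j\le D$.

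For $|\tau|\le2$, the exponential has modulus at most
$$e^{2|x||\xi|-|\xi|^2/4}\le e^{8|x|^2-|\xi|^2/8}.$$
By (3.3), $|(e\cdot\nabla)^kF_\tau|\le(CK)^{K/2}e^{32R^2}$. Cauchy's estimate bounds the tail of the series at $\tau=1$ by $2^{-D}$ times this quantity. ∎

**Lemma 3.5.** *If $\mu$ is supported in $B_R$, then for all $x\in B_{2R}$, $H\in\mathcal H$, and $|e|=1$,*
$$\max_{1\le k\le K}|(e\cdot\nabla)^kf_H(x)|\ge\beta:=ce^{-14R^2}.$$

*Proof.* Put $u(s)=f_H(x+se)/\varphi_H(0)$, an entire function of $s$. The eigenvalues of $H^{-1}$ lie in $[8/9,8/7]$. Every center is within $3R$ of $x$ and at least $5R$ from $x+8Re$. Hence
$$u(0)\ge e^{-6R^2},\qquad u(8R)\le e^{-11R^2}.$$
For complex $s$ with $|s|=16R$, we have $|u(s)|\le e^{4|s|^2/7}\le e^{147R^2}$. The Taylor terms of degree greater than $K$ thus contribute at most $2^{-K}e^{147R^2}\le e^{-12R^2}$ at $s=8R$. It follows that
$$\tfrac12e^{-6R^2}\le\sum_{k=1}^K|u^{(k)}(0)|\frac{(8R)^k}{k!}\le e^{8R}\max_{1\le k\le K}|u^{(k)}(0)|.$$
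Finally, $\varphi_H(0)\ge c$. ∎

*Proof of Theorem 2.2(b).* Put $\lambda=e^{A\Lambda}$, with $A\ge1$ to be chosen, and $\eta_0=\beta\lambda^{-K}/2$. Choose $D\le CAR^2\Lambda$ so that the error in Lemma 3.4 is at most $\eta_0/2$, and apply Lemma 3.3 to $p$. The exceptional probability is at most
$$CR^5(CAR^2\Lambda)^Ce^{-A\Lambda}/\sigma.$$
Each of $R$, $\Lambda$, $1/\sigma$, and $1/\delta$ is at most $e^\Lambda$, so this is at most $\delta$ once $A=A(d)$ is large.

Take $H$ outside the exceptional event, and suppose that $|\nabla f_H(x)|$ and $|\nabla^2f_H(x)e|$ are both less than $\eta_0/2$ for some $x\in B_{2R}$ and $|e|=1$. Lemma 3.4 holds in every direction, so it bounds the errors in the gradient and the Hessian in norm. Thus $p$ has $|P_1|,|P_2|\le\eta_0$ at $(x,e,H)$. Lemma 3.3 gives $|(e\cdot\nabla)^kp|\le\beta/2$ for $1\le k\le K$. Then $|(e\cdot\nabla)^kf_H(x)|<\beta$ for all these $k$, contradicting Lemma 3.5. So $f_H$ is $(\eta_0/2)$-Morse on $B_{2R}$, and $\eta_0/2\ge e^{-C_1R^2\Lambda}$. ∎

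Two further lemmas transfer the critical points to the pared KDE.

**Lemma 3.6.** *Let $F,G$ be smooth, with $F$ being $\eta$-Morse on $B_{2R}$. Suppose that $|\nabla(F-G)|$ and $\|\nabla^2(F-G)\|$ are at most $\zeta\le\eta/4$ there. Then there is an index-preserving injection from the critical points of $F$ in $B_R$ to nondegenerate critical points of $G$, moving each by at most $2\zeta/\eta$. If $F$ and $G$ are KDEs with centers in $B_R$, it is a bijection between all their critical points.*

*Proof.* For $\tau\in[0,1]$, the function $F+\tau(G-F)$ is $(\eta/2)$-Morse on $B_{2R}$. By the implicit function theorem, its critical points there continue uniquely in $\tau$, with constant index and speed at most $2\zeta/\eta\le1/2$. A curve starting in $B_R$, at either end of $[0,1]$, stays in the interior of $B_{2R}$ and so reaches the other end. Distinct curves do not meet. For KDEs with centers in $B_R$, all critical points lie in $B_R$, so the maps in the two directions are inverse to each other. ∎

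**Lemma 3.7.** *Let $\mu,\hat\mu$ be probability measures on $B_R$. Let $\Delta$ be the supremum, over $x\in\mathbb R^d$ and $H\in\mathcal H$, of the norms of $f_H-\hat f_H$, its gradient, and its Hessian. If the moments agree up to degree $D\ge CR^2$, then $\Delta\le e^{-D}$. If $\hat\mu$ is the empirical measure of $m$ independent draws from $\mu$, then $\mathbb E\Delta\le C/\sqrt m$.*

*Proof.* By (3.1),
$$\Delta\le\int(1+|\xi|^2)\,|\chi(\xi)-\hat\chi(\xi)|\,e^{-|\xi|^2/8}d\xi.$$
In the first case, Taylor's theorem gives $|\chi-\hat\chi|\le2(R|\xi|)^{D+1}/(D+1)!$. By (3.3), $\Delta\le(CR^2/D)^{(D+1)/2}$, which is at most $e^{-D}$ when $D/R^2$ is large. In the second case, $\mathbb E|\chi-\hat\chi|\le m^{-1/2}$. ∎

*Proof of Theorem 2.3.* Work on the event of Theorem 2.2(b). For (a), choose $D\le CR^2\Lambda$ so that $\Delta\le\eta^2/4$, and apply Lemma 3.6. For (b), Markov's inequality gives the same bound on $\Delta$ with probability $1-\delta$.

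To count the critical points, apply Lemma 3.6 with $G=p(\cdot,H)$ from Lemma 3.4, of degree $D'\le CR^2\Lambda$ large enough that the error is at most $\eta/4$. By Bézout's theorem, $G$ has at most $(D')^d$ nondegenerate critical points. ∎

## 4. Fast mean shift

We now show that the paring also preserves the assignment of points to modes.

**4.1. The guarantee.** The Gaussian mean shift map [7] is $M(x)=x+H\nabla\log f_H(x)$. Define $\hat M$ in the same way from $\hat f_H$.

**Theorem 4.1.** *There is $A=A(d,R,\sigma,\delta)$ with the following property. Let $0<\varepsilon<1/2$, and let $\mu,\hat\mu$ be probability measures on $B_R$ whose moments agree up to degree $D\ge A\log(1/\varepsilon)$. With probability at least $1-\delta$ over (2.1), the critical points of $f_H$ and $\hat f_H$ are matched as in Lemma 3.6, and there is a set $E$ of volume at most $\varepsilon$ such that, for every $x\in B_{2R}\setminus E$:*

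1. *$M^t(x)$ converges to a mode $p$ of $f_H$;*
2. *for every $x'\in B_{2R}$ with $|x'-x|\le\varepsilon^A$, the sequence $\hat M^t(x')$ converges to the mode matched with $p$;*
3. *both sequences are within $\varepsilon$ of $p$ for all $t\ge A\log(1/\varepsilon)$.*

*Proof.* See section 4.3. ∎

Thus $O(\log^d(1/\varepsilon))$ centers suffice. Nothing is assumed about the boundaries of the basins or about connections between saddles. The freedom in $x'$ also justifies the "map backwards" step of [10], in which a point takes the label of a nearby seed, provided the seed is within $\varepsilon^A$.

**4.2. Algorithm and complexity.** Fix $d,R,\sigma,\delta$, and count arithmetic operations and exponentials at unit cost. Let $\varepsilon=c\,n^{-d-2}$, with $c$ small in terms of the fixed parameters.

1. *Perturb.* Draw $H$ from (2.1). Draw a starting point $z_i$ uniformly from the ball of radius $1/n$ about each $x_i$.
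2. *Pare.* Match the moments of the data up to degree $\lceil A\log(1/\varepsilon)\rceil$.
3. *Shift.* Apply $\hat M$ to each $z_i$ for $\lceil A\log(1/\varepsilon)\rceil$ steps, and group the results that are within $2\varepsilon$ of each other.

Given a good $H$, each $z_i$ lies in $E$ with probability at most $n^{-2}$. The proof below shows that the modes are separated by a constant, so the grouping is exact and takes linear time. With probability at least $1-\delta-1/n$, the output is therefore the partition obtained by running mean shift on the full KDE $f_H$ to convergence from $z_1,\dots,z_n$.

Step 2 costs $O(n\log^{3d}n)$ and step 3 costs $O(n\log^{d+1}n)$. A single direct sweep of standard mean shift costs $\Theta(n^2)$. We stress that the constant $A$ given by the proof is far too large to guide practice.

**4.3. Proof of Theorem 4.1.** Fix $H$ for which $f_H$ is $\eta$-Morse on $B_{2R}$. In this subsection, constants may depend on $d,R,\eta$, but not on $\mu$, $H$, or $\varepsilon$.

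Apply the change of variables $x\mapsto H^{-1/2}x$, which makes the bandwidth $I$ and distorts lengths by a factor of at most 2. Let $\Omega$ be the image of $B_{2R}$, and let $g=\log f$. Then $M(x)=x+\nabla g(x)$ is the mean of the probability measure
$$\mu_x(dy)\propto e^{-|x-y|^2/2}\mu(dy),$$
and $M'(x)=I+\nabla^2g(x)$ is its covariance. In particular, $M$ maps the convex set $\Omega$ into itself. We record four facts.

(i) Since $\mu$ has bounded support, $\|M'\|\le\Gamma$ and $M'$ is $\Gamma$-Lipschitz on $\mathbb R^d$, for a constant $\Gamma$.

(ii) Let $\Sigma$ be the covariance of $\mu$. On $\Omega$ we have $\kappa^{-1}\Sigma\preceq M'\preceq\kappa\Sigma$ for a constant $\kappa$. Indeed, $d\mu_x/d\mu$ lies in $[\kappa^{-1},\kappa]$, and a variance is a minimum of mean square deviations.

(iii) Since $\nabla^2g\succeq-I$, we have $g(M(x))\ge g(x)+|M(x)-x|^2/2$. Also, $|g|\le C$ on $\Omega$.

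(iv) The function $g$ is $\alpha$-Morse on $\Omega$ for a constant $\alpha\in(0,1/2]$. This follows from $\nabla f=f\nabla g$ and $\nabla^2f=f(\nabla^2g+\nabla g\nabla g^T)$.

At a critical point $p$, the eigenvalues of $M'(p)$ therefore lie in $[0,1-\alpha]\cup[1+\alpha,\Gamma]$. By (i) and (iv), distinct critical points are at least a constant apart, so their number is bounded. Choose a constant $r\le1/2$ such that they are at least $3r$ apart and
$$\|M'(x)-M'(p)\|\le\alpha/10\quad\text{on each ball }B(p,r).\tag{4.1}$$

Outside these balls, $|\nabla g|\ge c$ on $\Omega$. Indeed, if $|\nabla g(x)|$ is sufficiently small, then $y\mapsto y-\nabla^2g(x)^{-1}\nabla g(y)$ contracts the ball of radius $2|\nabla g(x)|/\alpha$ about $x$ into itself. That ball then contains a critical point.

We need to show that few orbits linger near a saddle. The Jacobian determinant of $M$ has no uniform lower bound, so we combine the usual cone argument with a slicing of $\Omega$.

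**Lemma 4.2.** *If $p$ is a critical point that is not a mode, then for all integers $t,L\ge0$,*
$$\operatorname{vol}\{x\in\Omega:M^t(x),\dots,M^{t+L}(x)\in B(p,r)\}\le C^{t+1}(1+\alpha/2)^{-L}.$$

*Proof.* Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma$, and put $s_{d+1}=0$. Since $M'(p)$ has an eigenvalue greater than 1, we have $s_1\ge1/\kappa$. Let $k$ be the first index with
$$\sqrt{\kappa\Gamma s_{k+1}}\le\min\{s_k/(4\kappa),\,1/4\}.$$
The failure of this inequality at the earlier indices gives $s_k\ge c$. Let $V$ be the span of the first $k$ eigenvectors, let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $b=s_k/(2\kappa)$.

Let $J$ be an average of values of $M'$ on $\Omega$. By (i) and (ii),
$$\|\Pi J\|\le\|\Pi J^{1/2}\|\,\|J^{1/2}\|\le\sqrt{\kappa\Gamma s_{k+1}}\le\min\{b/2,1/4\}.\tag{4.2}$$
If $w\ne0$ and $|\Pi w|\le|w|/2$, then $|Jw|\ge w^TJw/|w|\ge b|w|$, and so $|\Pi Jw|\le|Jw|/2$. Now $M(x)-M(y)=J(x-y)$ for such an average $J$. By induction, if $x,y\in\Omega$ and $x-y\in V$, then $w=M^t(x)-M^t(y)$ satisfies
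$$|\Pi w|\le|w|/2,\qquad|w|\ge b^t|x-y|.\tag{4.3}$$

Next let $Q$ be the orthogonal projection onto the eigenspaces of $M'(p)$ with eigenvalue greater than 1. Consider the cone $\mathcal U=\{w:|(I-Q)w|\le4|Qw|\}$, on which $|w|\le5|Qw|$. If $J$ is an average of $M'$ over $B(p,r)$ and $w\in\mathcal U$, then (4.1) gives
$$|QJw|\ge(1+\alpha/2)|Qw|,\qquad|(I-Q)Jw|\le4|Qw|.$$
Thus $J\mathcal U\subset\mathcal U$. If two orbits stay in $B(p,r)$ for $L$ steps and their initial difference $w$ lies in $\mathcal U$, it follows that
$$|w|\le\zeta:=5(1+\alpha/2)^{-L}.\tag{4.4}$$

Intersect the set in the lemma with a translate of $V$, and let $Y$ be the image of this slice under $M^t$. Fix a unit eigenvector $u$ of $M'(p)$ with eigenvalue greater than 1. By (4.2), $|\Pi u|\le1/4$, so $u_V=u-\Pi u$ satisfies $|u_V|^2\ge15/16$.

Let $w$ be a difference of two points of $Y$ with $|w|>\zeta$. By (4.4), $w\notin\mathcal U$, and hence $|u\cdot w|\le|w|/4$. With (4.3) this gives $|u_V\cdot w|\le3|w|/8$. The projection of $w$ onto the $(k-1)$-dimensional space $V\cap u^\perp$ therefore has squared length at least
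$$\Big(1-\frac14-\frac9{64}\cdot\frac{16}{15}\Big)|w|^2\ge\frac{|w|^2}4.$$

Consequently, a subset of $Y$ with all distances greater than $\zeta$ has at most $C\zeta^{1-k}$ points. Take a maximal such subset. By (4.3), the slice is covered by $C\zeta^{1-k}$ balls of radius $\zeta b^{-t}$, so its $k$-dimensional volume is at most $C\zeta b^{-tk}$. Integrating over the translates of $V$ proves the lemma. ∎

*Proof of Theorem 4.1.* Let $\ell=\lceil\log(1/\varepsilon)\rceil$ and $L(t)=C_2(t+\ell)$, with $C_2$ a large integer. Let $E$ be the union of the sets in Lemma 4.2, with $L=L(t)$, over all $t\ge0$ and all critical points that are not modes. For $C_2$ large, its volume in the original coordinates is at most $\varepsilon$.

Let $x\in\Omega\setminus E$ and $x_t=M^t(x)$. A *visit* is a maximal run of times spent in one ball $B(p,r)$. Call $t$ a *transit time* if $x_t$ lies in no ball, or if $x_t$ and $x_{t+1}$ lie in different balls. At a transit time, $|x_{t+1}-x_t|\ge c$. By (iii), there are at most a constant number $N_0$ of transit times, and hence at most $N_0+1$ visits.

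If a visit to a critical point other than a mode starts at time $t$, the next visit starts by time $t+L(t)+N_0$. So $t+\ell$ grows by at most a constant factor from one visit to the next. The orbit therefore enters the ball of a mode $p$ by time $C\ell$. On that ball $\|M'\|\le1-9\alpha/10$, so the orbit converges geometrically to $p$. With $\rho=\min\{r,\varepsilon\}/8$, we obtain a time $T\le C\ell$ from which on $|x_t-p|\le\rho$.

Both $f$ and $\hat f$ are bounded below on $\Omega$. By Lemma 3.7, $|M-\hat M|$ and $\|M'-\hat M'\|$ are at most $Ce^{-D}$ there. For $A$ large, it follows that
$$|\hat M^T(x')-x_T|\le C^{T+1}(\varepsilon^A+e^{-D})\le\rho,$$
and that $\|\hat M'\|\le1-\alpha/2$ on $B(p,r)$. Lemma 3.6 also applies, and gives $|\hat p-p|\le\rho$ for the matched mode $\hat p$. Thus $\hat M^T(x')$ lies in $B(\hat p,3\rho)\subset B(p,4\rho)$, and $\hat M$ contracts the ball $B(\hat p,3\rho)$ toward $\hat p$. All three assertions follow. ∎

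## 5. Proof of Theorem 2.4

A mixture can have more modes than components, so part (a) does not follow by counting modes. We show instead that closely spaced critical points force a mixture to be almost constant on a complex polydisc, and that this requires many terms.

We use the following inequality of Madych and Nelson [15, Lemma 1]. There is $\gamma=\gamma(d)$ such that, if a cube $Q$ is divided into $J^d$ equal subcubes with $J\ge\gamma(k+1)$, and $Y\subset Q$ contains a point of each, then every polynomial $q$ of degree at most $k$ satisfies
$$\sup_Q|q|\le e^{2d\gamma(k+1)}\sup_Y|q|.\tag{5.1}$$

**Lemma 5.1.** *There are $c_0,s_0>0$, depending only on $d$, with the following property. Let $G(x)=\sum_{j=1}^mw_je^{-|x-y_j|^2/2}$ with all $w_j>0$, and let $s\ge s_0$. If every point of $B_{2s}$ is within $c_0/s$ of a critical point of $G$, then $m\ge cs^{2d}$.*

*Proof.* Normalize so that $G(0)=1$. Extend $G$ holomorphically to $\mathbb C^d$, write $z\cdot z'$ for the bilinear product, and put
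$$\Phi(z)=G(z)e^{z\cdot z/2}=\sum_jw_je^{-|y_j|^2/2}e^{z\cdot y_j}.$$

*Growth.* On $\mathbb R^d$, the function $\log\Phi$ is convex, and its gradient at a critical point $p$ of $G$ is $p$. Hence $0=\log\Phi(0)\ge\log\Phi(p)-|p|^2$. For each unit vector $v$ there is a critical point $p\in B_{3s}$ with $p\cdot v\ge s$, so the convex hull of these points contains $B_s$. Thus $\Phi\le e^{9s^2}$ on $B_s$. Since $|\Phi(z)|\le\Phi(\operatorname{Re}z)$, we get $|G(z)|\le e^{10s^2}$ for complex $z$ with $|z|\le s$. For $s\ge2$, Cauchy's estimate gives the same bound for each $\partial_iG$ on $|z|\le s/2$.

*Flatness.* Let $A\ge2$ be a constant to be chosen, and put $\rho=s/(2A\sqrt d)$ and $k=\lceil11s^2\rceil$. Let $\mathcal D$ be the polydisc of radius $\rho$ about the origin. The Taylor polynomial $q$ of $\partial_iG$ of degree $k$ satisfies
$$|\partial_iG-q|\le e^{10s^2}A^{-k}\quad\text{on }\mathcal D.$$
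Divide $Q=[-\rho,\rho]^d$ as in (5.1), with $J=\lceil\gamma(k+1)\rceil$. If $c_0$ is small in terms of $A$ and $d$, each subcube contains a critical point. At these points $|q|\le e^{10s^2}A^{-k}$.

A univariate polynomial of degree at most $k$ that is bounded by 1 on $[-\rho,\rho]$ is bounded by $3^k$ on the disc of radius $\rho$, by Bernstein's growth inequality. Apply (5.1), and then this inequality in each variable. We obtain
$$\sup_{\mathcal D}|\partial_iG|\le C_3^k\,e^{10s^2}A^{-k},$$
with $C_3\ge1$ independent of $A$. Choosing $A=eC_3$ makes the right side at most $e^{-s^2}$. Hence $|G-1|\le1/2$ on $\mathcal D$ if $s_0$ is large.

*Rank.* Let $U$ be the set of points of the lattice $b(\mathbb Z+i\mathbb Z)^d$ in $\frac12\mathcal D$, where $b$ is a large constant. Then $\#U\ge cs^{2d}$. For $u,v\in U$, put
$$W_{uv}=G(u+\bar v)\exp\big(u\cdot\bar v-|u|^2/2-|v|^2/2\big).$$
This matrix is obtained from $(\Phi(u+\bar v))_{u,v}$ by scaling rows and columns, so its rank is at most $m$. On the other hand,
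$$|W_{uv}|=|G(u+\bar v)|\,e^{-|u-v|^2/2}.$$
For $b$ large, $W$ is strictly diagonally dominant and therefore invertible. Thus $m\ge\#U$. ∎

*Proof of Theorem 2.4(a).* Following [13], take the data set $a\mathbb Z^d\cap B_R$, here with $a=30/R$. By Poisson summation,
$$\Theta(x):=\sum_{y\in a\mathbb Z^d}\varphi_H(x-y)=a^{-d}\sum_{v\in\mathbb Z^d}e^{-2\pi^2v^THv/a^2}\cos(2\pi v\cdot x/a).$$
Let $y$ be a lattice point, and let $x$ lie on the boundary of the cube of side $a$ centered at $y$. Every term of $\Theta(y)-\Theta(x)$ is nonnegative. Keeping the term of a coordinate vector $v$ with $|v\cdot(x-y)|=a/2$ gives
$$\Theta(y)-\Theta(x)\ge a^{-d}e^{-R^2/40}.$$
On $B_{R/2}$, the lattice points outside $B_R$ contribute at most $Ca^{-d}e^{-R^2/18}$, because $\varphi_H(z)\le Ce^{-R^2/18}e^{-2|z|^2/9}$ for $|z|\ge R/2$. For $R$ large, $f_H$ therefore has a mode inside each such cube contained in $B_{R/2}$. There are at least $cR^{2d}$ of these cubes.

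A mixture as in the theorem thus has a critical point within $C/R$ of every point of $B_{R/3}$. After the change of variables $x\mapsto H^{-1/2}x$, Lemma 5.1 applies with $s=cR$. ∎

*Proof of Theorem 2.4(b).* Let $N=\lfloor R^2/4\rfloor$. Let $y_i$ and $\omega_i>0$ be the nodes and weights of the $N$-point Gauss quadrature rule for the standard normal law. The rule is symmetric, its nodes satisfy $|y_i|\le2\sqrt N\le R$, and the Hermite polynomials satisfy
$$\sum_i\omega_i\mathrm{He}_k(y_i)=0,\qquad1\le k\le2N-1.$$
Let $\nu$ be the probability measure on $\mathbb R$ whose mass at $y_i$ is proportional to $\omega_ie^{y_i^2/2}$. Put $u(s,t)=(\nu*\varphi_t)(s)$, where $t$ is the variance. Then $\partial_s^ku(0,1)=0$ for $1\le k\le2N-1$. By the heat equation, $\partial_t^j\partial_s^2u(0,1)=0$ for $j\le N-2$. Hence
$$|\partial_s^2u(0,t)|\le C(d,R)\,\sigma^{N-1}\qquad\text{for }|t-1|\le d\sigma.$$

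Put $\omega=C'(d,R)\sigma^{N-1}$, which is less than 1 for small $\sigma$. Form $\mu_+$ from $(1-\omega)\nu$ by adding mass $\omega$ at $0$, and form $\mu_-$ by adding mass $\omega/2$ at each of $\pm2$ instead. For $C'$ large, and for all $|t-1|\le d\sigma$, the second derivative of $\mu_+*\varphi_t$ at $0$ is negative and that of $\mu_-*\varphi_t$ is positive. Both functions are even and have finitely many critical points. The first therefore has an odd number of modes, and the second an even number.

These properties survive a sufficiently fine symmetric rounding of the masses to rational numbers. We may thus take $\mu_\pm$ to be data sets at total variation distance at most $2\omega$.

Place these data on the first coordinate axis of $\mathbb R^d$. After the change of variables $x\mapsto H^{-1/2}x$, the KDE is the product of a centered Gaussian in $d-1$ variables and a rescaled copy of $\mu_\pm*\varphi_t$, where $t=1/(H^{-1})_{11}$. Since $|t-1|\le d\sigma$, the numbers of modes have different parities for every $H$ in (2.1).

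A successful procedure therefore distinguishes the two data sets with a gap of at least $1/2$ in probability. The laws of $m$ draws are at total variation distance at most $2m\omega$, and a draw from $f_H$ can be simulated from $H$ and a draw from the data. Hence $m\ge1/(4\omega)$. ∎

## 6. Application: Vertices of multiscale graphs

In the multiscale graph of [10, section 6], the vertices at each level are the modes of the KDE at the corresponding bandwidth. A single paring and a single perturbation recover the vertices at all levels.

**Corollary 6.1.** *Let the data lie in $B_R$, let $H$ follow (2.1), and fix scales $h_1,\dots,h_L\ge1$.*

(a) *There is one paring of size at most $C\big(R^2\log\frac{RL}{\sigma\delta}\big)^d$ which, with probability at least $1-\delta$, reproduces the critical points of $f_{h_\ell^2H}$ to within $h_\ell\eta$ for every $\ell$.*

(b) *With $R_\ell=\max\{1,R/h_\ell\}$, the expected number of critical points of $f_{h_\ell^2H}$ is at most $C\big(R_\ell^2\log(R_\ell/\sigma)\big)^d$.*

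*Proof.* Dividing the coordinates by $h_\ell$ turns the bandwidth into $H$, places the data in $B_{R_\ell}\subset B_R$, and preserves equality of moments. For (a), apply the proof of Theorem 2.3(a) at each level with failure probability $\delta/L$. For (b), integrate the bound on the number of critical points in Theorem 2.3(a) over $\delta\in(0,1)$. ∎

By Theorem 2.4(a), the bound in (b) is sharp up to its logarithmic factor. We make no claim about the edges of the graph.

## 7. Conclusion

For Gaussian KDEs in a fixed dimension, a small random perturbation of the bandwidth matrix makes it possible to pare any bounded data set without gaining or losing a mode. Up to logarithms, $R^{2d}$ weighted centers are necessary and sufficient. Matching further moments preserves the mean shift segmentation outside a set of small volume.

Two questions remain open. A scalar perturbation is not enough and a full matrix perturbation is, but we do not know whether a diagonal one suffices. We also do not know whether the segmentation, like the set of modes, can be preserved with a number of centers polynomial in $R$ and $\log(1/\sigma)$.
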